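# A Characterization of Zero-Shot Learnability with Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classification problems can be solved zero-shot with attributes. A vocabulary of attributes is fixed before the classes are known. A method then receives the exact class-attribute matrix, with the promise that every two classes are separated by a rule from a given family. We prove that the size of the smallest sufficient vocabulary is polynomially equivalent to one linear-algebraic quantity, the one-sided approximate rank of the regions cut out by the rules. This holds for any number of classes and any family on a finite domain, provided that items may have an irrelevant part. Consequently, whenever some method succeeds, a polynomially larger vocabulary lets the worst-case analysis of Mazzetto et al. (2022) certify success. The equivalence holds for every fixed error below $1/4$ and fails at $1/4$. Below this threshold, a set of Boolean rules can be learned with polynomially many attributes if and only if the rules depend on boundedly many features. On $d$ binary features, conjunctions need $2^{\tilde\Theta(\sqrt d)}$ attributes and linear separators need $2^{\Theta(d)}$.

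## 1 Introduction

Zero-shot learning (ZSL) replaces the labeled examples of a class by a description. In attribute-based ZSL (Lampert et al., 2014), a designer chooses a vocabulary of attributes and trains a detector for each. A new class is then described by the frequencies of the attributes among its items. The approach is useful when one vocabulary of moderate size can serve the many tasks that arrive later.

Mazzetto et al. (2022) showed that such descriptions can be insufficient even with perfect detectors. For a given class-attribute matrix, they identified the best guaranteed error as the largest Bayes error $Q$ among the distributions that agree with the matrix.

Their result leaves two remedies open. The designer could choose better attributes. The method could also exploit structure, such as linear separability of the classes, that the worst-case distribution lacks. We therefore ask: *if the attributes and the method can both be chosen freely, which families of tasks can be learned zero-shot, and with how many attributes?*

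There is a simple sufficient condition. Suppose that a class lies in a region $c$, and that a linear combination of attributes is close to zero on $c$ and at least one elsewhere. The description reveals the mean of this combination, so it proves that the class is almost contained in $c$. The *one-sided approximate rank* is the number of attributes needed to have such a combination for every region.

Our main theorem is that this condition is also necessary, up to a polynomial. The difficulty is that a method need not prove anything about its input. It can rely on the promise that the task is separable, and it can read the matrix with unlimited precision. We show that neither ability helps by more than a polynomial, once items have two parts and the method is not told which one matters.

**Contributions.** We establish the following results.

1. We characterize the vocabulary size needed for ZSL by the one-sided approximate rank. It follows that successful ZSL can be certified by $Q$, and that any constant error below $1/4$ can be reduced to any positive constant, both at polynomial cost (Sections 4.1 and 4.2).
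2. We show that the threshold $1/4$ is sharp. For conjunctions, $d$ attributes reach error $1/4$, while any smaller constant needs $2^{\Omega(\sqrt d)}$ (Section 4.3).
3. We classify the sets of Boolean rules that admit a vocabulary of polynomial size (Section 5.1).
4. We prove that linearly separable classes need $2^{\Theta(d)}$ attributes, although $d$ suffice if the unlabeled distribution is known (Section 5.2).

## 2 Background and Related Work

Palatucci et al. (2009) gave a PAC analysis of ZSL with independently learned attributes. Romera-Paredes and Torr (2015) studied the extremes of identical and orthogonal class descriptions. Mehta and Harchaoui (2025) prove generalization bounds for zero-shot prediction with pretrained encoders. The bound of Mazzetto et al. (2022) is our starting point, and it is related to minimax classification under moment constraints (Mazuelas et al., 2020). These works analyze given descriptions or given methods. We optimize over both.

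A class-attribute matrix is a list of answers to non-adaptive statistical queries (Kearns, 1998), and the closest results concern that model. Daniely and Feldman (2019) bound its complexity from below by the margin complexity, which is exponential for linear separators. Dagan and Feldman (2020) prove exponential bounds even under a large margin. We borrow their device of two blocks of features, either of which may determine the label. Edmonds et al. (2022) characterize realizable *refutation* by a factorization norm of one-sided surrogate losses. They show that this norm also bounds the cost of realizable learning, and leave the characterization of learning open. The easy direction of our theorem is the analogue of their upper bound.

Those lower bounds rely on perturbing the answers. The matrix of Mazzetto et al. is exact, so we need different tasks with *identical* matrices. The label-swapping argument of Daniely and Feldman then gives only the sign-rank (Appendix C), a bound of at most $d$ for conjunctions and linear separators. We know of no stronger earlier bound for these families with exact matrices.

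Several of our tools come from complexity theory. One-sided polynomial approximation appears in Gavinsky and Sherstov (2010) and Bun and Thaler (2015). Our use of a small dominating set in a tournament follows Ko (1983). The rank lower bounds adapt the pattern matrices of Sherstov (2011) and the smooth dual witnesses of Razborov and Sherstov (2010). A reweighting lemma of Cohen et al. (2015) replaces the transformation of Forster (2002) used there.

## 3 Preliminaries

Let $\mathcal X$ be a finite domain. For a signed measure $\mu$ and a scalar or vector function $f$, write $\mu(f)=\sum_x\mu(x)f(x)$. For a linear space $W$ of functions, $\mu\equiv_W\nu$ means that $\mu(f)=\nu(f)$ for all $f\in W$. We write $W^2$ for the span of the products of two members of $W$. Proofs are in the appendix.

A *task* consists of positive class priors $\pi_j$ and class-conditional distributions $p_j$ on $\mathcal X$. A *vocabulary* of size $n$ is a list $\boldsymbol\psi=(\psi_1,\dots,\psi_n)$ of attributes $\psi_i:\mathcal X\to[0,1]$. Its *span* always includes the constant functions. The *description* of a task consists of its priors and its class-attribute matrix
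$$A_{j,i}=p_j(\psi_i).$$
After rescaling, this also covers descriptions by mean embeddings or higher moments.

A *method* maps each description to a randomized classifier on $\mathcal X$. Its error on a task is the probability of misclassification. We put no restriction on the vocabulary or the method, so our lower bounds allow perfect detectors and any training on seen classes.

Given a description, let $Q$ be the largest Bayes error of predicting the class from $\boldsymbol\psi(x)$, over all tasks on $\mathcal X$ with that description. This is the bound of Mazzetto et al., with their linear program restricted to the attribute vectors that occur in $\mathcal X$. By the minimax theorem, as in their Theorem 4.3, one randomized classifier has error at most $Q$ on all these tasks.

A *family of rules* is a collection $\mathcal H$ of subsets of $\mathcal X$. Since the order of two classes is arbitrary, $\mathcal H$ is closed under complement. We assume that it contains a set other than $\emptyset$ and $\mathcal X$. In an *$\mathcal H$-task*, for all distinct classes $j,l$ there is $h\in\mathcal H$ with $p_j(h)=1$ and $p_l(h)=0$. We study two quantities:

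- $N_k(\mathcal H,\varepsilon)$ is the smallest size of a vocabulary for which some method has error at most $\varepsilon$ on every $\mathcal H$-task with at most $k$ classes.
- $C_k(\mathcal H,\varepsilon)$ is the smallest size of a vocabulary for which $Q\le\varepsilon$ on every such task.

Thus $N_k\le C_k$. The guarantee in the second definition can be checked from the description, without trusting the promise.

## 4 Learnability of Zero-Shot Tasks with Attributes

For $0\le\lambda<1$, a *$\lambda$-approximator* of a set $c$ is a function $f$ with
$$0\le f\le\lambda\ \text{ on } c,\qquad f\ge1\ \text{ outside } c.$$
The *one-sided approximate rank* $r_\lambda(\mathcal G)$ of a collection $\mathcal G$ of sets is the smallest size of a vocabulary whose span contains a $\lambda$-approximator of each member. Approximators may be arbitrarily large outside $c$.

**Example.** Let $\mathcal H$ consist of the prefixes and suffixes of $\{1,\dots,T\}$, and let $\lambda>0$. The function $\lambda^{\theta+1-x}$ approximates $\{x\le\theta\}$, and $\lambda^{x-\theta+1}$ approximates $\{x\ge\theta\}$. These are multiples of the attributes $\lambda^{T-x}$ and $\lambda^x$. Hence $r_\lambda(\mathcal H)\le2$ for every $T$. This vocabulary depends on the matrix being exact, and our lower bounds must account for such constructions.

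### 4.1 The Characterization

Let $\mathcal H^{\cap k}$ consist of the intersections of at most $k$ rules. For items with two parts, define the following family on $\mathcal X\times\mathcal X$:
$$\mathcal H\oplus\mathcal H=\{h\times\mathcal X:h\in\mathcal H\}\cup\{\mathcal X\times h:h\in\mathcal H\}.$$
Standard families $\mathcal H_d$ on $d$ features, including decision trees, linear separators and circuits, satisfy $\mathcal H_d\oplus\mathcal H_d\subseteq\mathcal H_{2d}$. This only says that a rule may ignore some features.

**Theorem 4.1.** *Let $k\ge2$ and $0<\varepsilon<1$.*

*(a) We have $C_k(\mathcal H,\varepsilon)\le r_\varepsilon(\mathcal H^{\cap k})$ and $C_k(\mathcal H\oplus\mathcal H,\varepsilon)\le2\,r_{\varepsilon/2}(\mathcal H^{\cap k})$.*

*(b) Let $n=N_k(\mathcal H\oplus\mathcal H,\varepsilon)$. For every $\delta>0$ with $4\varepsilon+\delta<1$,*
$$r_{4\varepsilon+\delta}\big(\mathcal H^{\cap\lfloor k/2\rfloor}\big)=O\!\left(\frac{(kn)^3\log(k|\mathcal X|)}{\delta^2}\right).$$

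Powers of approximators are better approximators, so the two parts match up to a polynomial.

**Corollary 4.2.** *For each $\varepsilon_0<1/4$ there is a constant $a$ such that the following holds for all $\mathcal X$, $\mathcal H$, $k\ge2$ and $0<\varepsilon\le\varepsilon_0$. With $N=N_k(\mathcal H\oplus\mathcal H,\varepsilon)$ and $r=r_\varepsilon(\mathcal H^{\cap k})$,*
$$N\le C_k(\mathcal H\oplus\mathcal H,\varepsilon)\le2(r+1)^2,\qquad r\le\left(\frac{kN\log_2|\mathcal X|}{\varepsilon}\right)^{a}.$$
*Moreover, $C_k(\mathcal H\oplus\mathcal H,\varepsilon^j)\le2(r+1)^{j+1}$ for every integer $j\ge1$. All of this remains true if every vocabulary is required to be binary.*

The exponent does not depend on the number of classes. The corollary shows that the worst-case bound $Q$ is pessimistic by at most a polynomial in the vocabulary size. It also gives a form of boosting without data: a vocabulary that guarantees error 24% can be turned into one that guarantees 1%.

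### 4.2 From a Method to Approximators

Let $W$ be the span of a vocabulary. A distribution $q$ supported outside $c$ is *$\lambda$-concealed by $c$ in $W$* if there are distributions $u,u'$ on $c$ with
$$\lambda q+(1-\lambda)u\equiv_W u'.\tag{1}$$
A class with mass $\lambda$ outside $c$ then has the same description as a class inside $c$. This is the only obstacle to approximation.

**Lemma 4.3.** *Let $0<\lambda<1$. If no distribution is $\lambda$-concealed by $c$ in $W$, then $W$ contains a $\lambda$-approximator of $c$.*

One concealed distribution need not harm a method, but two do. Suppose that (1) holds for a rule $h$ on the first part of the item. Suppose also that $\lambda q'+(1-\lambda)v\equiv v'$ is a concealment by a rule $h'$ on the second part. Consider these balanced tasks.

| | Class 1 | Class 2 | Separated by |
|---|---|---|---|
| Task 1 | $q\otimes(\lambda q'+(1-\lambda)v)$ | $u'\otimes q'$ | $h$ |
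| Task 2 | $q\otimes v'$ | $(\lambda q+(1-\lambda)u)\otimes q'$ | $h'$ |

They assign $q\otimes q'$ to opposite classes. If their matrices agree, the method has error at least $\lambda/4$ on one of them.

For the matrices to agree, we need $q$ to be concealed from the attributes averaged over $q'$, and $q'$ from the attributes averaged over $q$. A successful method rules this out, so of any two distributions, one exposes the other. This defines a tournament, and a finite tournament has a dominating set of logarithmic size. The next lemma lets us pass to a finite tournament while keeping (1) exact.

**Lemma 4.4.** *Let $W$ be the span of $m\ge1$ attributes, and let $0<\lambda<\lambda'<1$. Suppose that $q$ is $\lambda'$-concealed by $c$ in $W^2$. If $t\ge8m/(\lambda'-\lambda)^2$, then with probability at least $7/8$ the empirical distribution of $t$ independent draws from $q$ is $\lambda$-concealed by $c$ in $W$.*

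### 4.3 The Threshold Is Tight

**Theorem 4.5.** *Let $\mathcal H_d$ consist of the conjunctions of literals on $\{0,1\}^d$ and their complements. Then $N_2(\mathcal H_d,1/4)\le d$. In contrast, for fixed $\lambda<1$ and fixed $0<\varepsilon<1/4$,*
$$r_\lambda(\mathcal H_d)\ge2^{\Omega(\sqrt d)},\qquad 2^{\Omega(\sqrt d)}\le N_2(\mathcal H_d,\varepsilon)\le2^{O(\sqrt d\log d)}.$$

Since $\mathcal H_d\oplus\mathcal H_d\subseteq\mathcal H_{2d}$, the factor $4$ in Theorem 4.1(b) cannot be lowered. If the method were told which class satisfies the conjunction, $d$ attributes would give error zero by the usual elimination of literals. The exponential cost comes from this one missing bit.

## 5 Applications

By Theorem 4.1, a lower bound on the rank applies to all vocabularies and methods at once. Appendix B develops a technique for proving such bounds. Throughout this section, $k\ge2$ and $0<\varepsilon<1/4$ are fixed.

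### 5.1 Boolean Rules

Let $\mathcal F$ be any set of Boolean functions, of any arities. Let $\mathcal H_d(\mathcal F)$ consist of the subsets of $\{0,1\}^d$ defined by applying a member of $\mathcal F$ to literals of distinct features, together with their complements.

**Theorem 5.1.** *The quantity $N_k(\mathcal H_d(\mathcal F),\varepsilon)$ is bounded by a polynomial in $d$ if and only if there is a constant $m$ such that each function in $\mathcal F$ depends on at most $m$ of its inputs.*

The degree of the polynomial can be much smaller than $m$.

**Theorem 5.2.** *Let $\mathcal F$ contain only the conjunction of $m$ inputs. For all sufficiently large $m$ and all $d\ge4m^2$, we have $N_k(\mathcal H_d(\mathcal F),\varepsilon)=d^{\Theta(\sqrt m)}$.*

### 5.2 Linear Separators

**Theorem 5.3.** *If $\mathcal H_d$ is the family of halfspaces on $\{0,1\}^d$, then $N_k(\mathcal H_d,\varepsilon)=2^{\Theta(d)}$.*

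No vocabulary therefore improves by more than a polynomial on having one attribute per item. Yet two linearly separable classes can be learned to constant error from $O(d)$ labeled examples. They can also be recovered exactly from $d$ attributes and the unlabeled distribution (Appendix C).

## 6 Conclusions, Limitations, and Future Work

Up to polynomial factors, the one-sided approximate rank governs both the number of attributes needed to learn zero-shot and the number needed to certify the result.

The converse direction assumes a finite domain and the presence of an irrelevant part. For more than two classes it also uses unequal priors, whereas the lower bounds of Sections 4.3 and 5 use only balanced binary tasks. Our upper bounds assume perfect detectors and exact matrices, and they do not address running time. Open problems include a characterization for errors between $1/4$ and $1/2$, and the exponent of the vocabulary size for a general Boolean rule.

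### Broader Societal Impacts

This work is theoretical. It shows that accurate detectors and separable classes do not suffice to make a zero-shot classifier reliable. The bounds concern worst-case tasks and do not predict the error on a particular dataset.

## A Deferred Proofs

**Proof of Lemma 4.3.** If $c=\emptyset$ or $c=\mathcal X$, a constant is an approximator. Otherwise let $\Phi$ be the vector of attributes. Let $K$ and $K'$ be the convex hulls of $\Phi(c)$ and $\Phi(\mathcal X\setminus c)$. By assumption, the compact convex set $\lambda K'+(1-\lambda)K-K$ does not contain $0$. Hence some linear functional $\ell$ satisfies
$$\lambda\min_{K'}\ell+(1-\lambda)\min_K\ell>\max_K\ell.$$
The function $f=\ell\circ\Phi-\min_K\ell$ is nonnegative on $c$, and $\lambda\min_{\mathcal X\setminus c}f>\max_cf$. Divide it by $\min_{\mathcal X\setminus c}f$. ∎

**Proof of Lemma 4.4.** Let $\lambda'q+(1-\lambda')u\equiv_{W^2}u'$ be the given concealment. Every nonnegative $f\in W^2$ then satisfies
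$$\lambda'q(f)\le\max_cf.\tag{2}$$
Define $\Phi$ and $K$ as above, fix $y_0\in K$, and let $E$ be the linear span of $K-K$. If a linear functional $\ell$ vanishes on $E$, then (2) gives $q\big(\ell(\Phi-y_0)^2\big)=0$. Thus $\Phi-y_0\in E$ on the support of $q$.

The convex body $K-K$ is symmetric. By John's theorem (John, 1948), there is a Euclidean norm on $E$ with
$$\{|y|\le1\}\subseteq K-K\subseteq\{|y|\le\sqrt m\}.$$
Extend it to a seminorm on $\mathbb R^m$ through a linear projection onto $E$. The function $|\Phi-y_0|^2$ lies in $W^2$ and is at most $m$ on $c$. By (2), $q(|\Phi-y_0|^2)\le m/\lambda'$. The empirical distribution $\hat q$ therefore satisfies
$$\mathbb E\,|\hat q(\Phi)-q(\Phi)|^2\le\frac m{\lambda't}.$$

Put $\theta=1/\lambda-1/\lambda'\ge(\lambda'-\lambda)/\lambda'$. By Markov's inequality, $|\hat q(\Phi)-q(\Phi)|\le\theta$ with probability at least $7/8$. In that event $\hat q(\Phi)-q(\Phi)\in\theta(K-K)$, so $\hat q-q\equiv_W\theta(w'-w)$ for some distributions $w,w'$ on $c$. Since $W\subseteq W^2$,
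$$\hat q+\big[(1/\lambda'-1)u+\theta w\big]\equiv_W\big[u'/\lambda'+\theta w'\big].$$
The brackets are nonnegative measures on $c$, of masses $1/\lambda-1$ and $1/\lambda$. Multiplying by $\lambda$ gives (1). ∎

**Proof of Theorem 4.1(a).** Given an $\mathcal H$-task, choose a separating rule for each unordered pair of classes. Let $c_j$ be the intersection, over the pairs involving class $j$, of the sides that contain class $j$. The sets $c_j\in\mathcal H^{\cap k}$ are pairwise disjoint, and $p_j(c_j)=1$.

Let $f_j$ be an $\varepsilon$-approximator of $c_j$ in the span of the vocabulary. Predict $j$ when $f_j(x)<1$, which happens exactly on $c_j$, and predict the first class if there is no such $j$. This classifier depends only on $\boldsymbol\psi(x)$. For any task $(p'_j)$ with the same description,
$$p'_j(\mathcal X\setminus c_j)\le p'_j(f_j)=p_j(f_j)\le\varepsilon.$$
Hence $Q\le\varepsilon$.

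Every member of $(\mathcal H\oplus\mathcal H)^{\cap k}$ has the form $c\times c'$ with $c,c'\in\mathcal H^{\cap k}$. If $f,f'$ are $\varepsilon/2$-approximators of $c,c'$, then $f(x)+f'(y)$ is an $\varepsilon$-approximator of $c\times c'$. One copy of the vocabulary on each part gives the second bound. ∎

**Proof of Theorem 4.1(b).** Fix a vocabulary of size $n$ on $\mathcal X\times\mathcal X$ and a method with error at most $\varepsilon$. Here $n\ge1$, because without attributes a balanced binary task and its label swap have the same description. Set
$$s=\lfloor k/2\rfloor,\qquad\lambda=4\varepsilon+\delta/2,\qquad\lambda'=4\varepsilon+\delta,\qquad t=\lceil32kn/\delta^2\rceil.$$

A *sample* is a sequence $z\in(\mathcal X\times\{1,\dots,s\})^t$ of labeled points. Let $q_z$ be the empirical distribution of its points. For each label $l$ that occurs, let $\alpha_{z,l}$ be its frequency and $q_{z,l}$ the empirical distribution of the points with that label. Let $W(z)$ be the span of the at most $kn$ attributes
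$$x\mapsto\mathbb E_{y\sim q_{z,l}}\psi_i(x,y),\qquad x\mapsto\mathbb E_{y\sim q_{z,l}}\psi_i(y,x).$$

Call $z$ *concealed in $W$* if there are rules $h_1,\dots,h_s\in\mathcal H$ such that:

- the label of each point $x$ of $z$ is the first index $l$ with $x\notin h_l$; and
- $q_z$ is $\lambda$-concealed by $h_1\cap\dots\cap h_s$ in $W$.

Say that $z$ *exposes* $z'$ if $z'$ is not concealed in $W(z)$.

**Step 1. Of any two samples, possibly equal, one exposes the other.** Suppose that this fails for $z,z'$. Then there are rules $(h_l)$ for $z$ and $(h'_j)$ for $z'$, distributions $u,u'$ on $\bigcap h_l$, and distributions $v,v'$ on $\bigcap h'_j$, such that
$$\mu:=\lambda q_z+(1-\lambda)u\equiv_{W(z')}u',\qquad\nu:=\lambda q_{z'}+(1-\lambda)v\equiv_{W(z)}v'.$$
Create a left class of prior $\alpha_{z,l}/2$ for each label $l$ of $z$, and a right class of prior $\alpha_{z',j}/2$ for each label $j$ of $z'$. There are at most $k$ classes. Define two tasks.

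| | Left class $l$ | Right class $j$ |
|---|---|---|
| Task 1 | $q_{z,l}\otimes\nu$ | $u'\otimes q_{z',j}$ |
| Task 2 | $q_{z,l}\otimes v'$ | $\mu\otimes q_{z',j}$ |

Both are $(\mathcal H\oplus\mathcal H)$-tasks. Left classes $l<l'$ are separated by $h_l\times\mathcal X$, and right classes $j<j'$ by $\mathcal X\times h'_j$. Left class $l$ and right class $j$ are separated by $h_l\times\mathcal X$ in Task 1, and by $\mathcal X\times h'_j$ in Task 2.

The left rows of the two matrices agree because $\nu\equiv_{W(z)}v'$. The right rows agree because $\mu\equiv_{W(z')}u'$. The method thus returns the same classifier for both tasks.

Let $g(x,y)$ be the probability that this classifier predicts a left class. Its error is at least $\frac\lambda2(q_z\otimes q_{z'})(1-g)$ on Task 1 and at least $\frac\lambda2(q_z\otimes q_{z'})(g)$ on Task 2. These add up to $\lambda/2>2\varepsilon$, a contradiction.

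**Step 2. A short list exposes every sample many times.** If $z,z'$ are independent draws from any one distribution on samples, Step 1 and symmetry show that $z$ exposes $z'$ with probability at least $1/2$. By the minimax theorem, there is a distribution of $z$ that exposes each fixed $z'$ with probability at least $1/2$.

Draw $z_1,\dots,z_T$ independently from it, where $T=\lfloor8t\ln(s|\mathcal X|)\rfloor+1$. By Hoeffding's inequality, a fixed sample is exposed by fewer than $T/4$ of them with probability at most $e^{-T/8}$. There are $(s|\mathcal X|)^t<e^{T/8}$ samples. We can therefore fix a list in which every sample is exposed at least $T/4$ times.

**Step 3. The list yields the approximators.** Let
$$W^*=W(z_1)^2+\dots+W(z_T)^2.$$
This is the span of at most $T(kn+1)^2$ attributes, which is within the claimed bound.

Suppose that $W^*$ contains no $\lambda'$-approximator of some $c\in\mathcal H^{\cap s}$. Then $c\ne\mathcal X$, and we can write $c=h_1\cap\dots\cap h_s$, repeating rules if needed. By Lemma 4.3, some $q$ is $\lambda'$-concealed by $c$ in $W^*$.

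Draw $t$ points from $q$, and label each by the first rule that excludes it. By Lemma 4.4, each $z_i$ exposes this sample with probability at most $1/8$. The expected number of exposures is at most $T/8$, contradicting Step 2. ∎

**Proof of Corollary 4.2.** The $j$-th power of a $\lambda$-approximator is a $\lambda^j$-approximator. It is a combination of products of at most $j$ attributes, so
$$r_{\lambda^j}(\mathcal G)\le(r_\lambda(\mathcal G)+1)^j.\tag{3}$$
Since $\varepsilon^{j+1}\le\varepsilon^j/2$, part (a) and (3) give the bounds on $C_k$.

Next apply part (b) with $\delta=\varepsilon(1-4\varepsilon_0)$. Then $\lambda=4\varepsilon+\delta$ is at most $\min\{5\varepsilon,\ 3\varepsilon_0+1/4\}$. Hence $\lambda^j\le\varepsilon/3$ for some $j$ that depends only on $\varepsilon_0$. A member of $\mathcal H^{\cap k}$ is an intersection of three members of $\mathcal H^{\cap\lfloor k/2\rfloor}$, and the sum of their $\varepsilon/3$-approximators is an $\varepsilon$-approximator. Together with (3), this gives the bound on $r$.

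If the given attributes are binary, then $W(z)$ lies in the span of the $2tn$ binary functions $\psi_i(\cdot,x)$ and $\psi_i(x,\cdot)$, where $x$ is a point of $z$. So $W^*$ lies in the span of $T(2tn+1)^2$ binary products, which is still polynomial. Part (a) and (3) also preserve binary attributes. ∎

## B Lower Bounds on the One-Sided Rank

Let $U$ be the uniform distribution on $\mathcal X$. Write $\|\rho^-\|$ for the mass of the negative part of a signed measure $\rho$.

We use the coherence-reducing reweighting lemma of Cohen et al. (2015). It states that for every $n$-dimensional space $V$ of functions on $\mathcal X$ and every $\alpha>0$, there is $\omega:\mathcal X\to[0,1]$, different from $1$ at no more than $n/\alpha$ points, such that
$$g(x)^2\le\alpha\sum_yg(y)^2\qquad\text{for all }x\in\mathcal X\text{ and }g\in\omega V=\{\omega f:f\in V\}.$$

**Lemma B.1.** *Let $(h,q,\rho)$ be a random triple, where $h\in\mathcal H$, $q$ is a distribution outside $h$, and $\rho$ is a signed measure. Let $0<\kappa\le1$, and suppose that:*

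1. *$\mathbb Eq=U$ and $\mathbb E\|\rho^-\|\le M$;*
2. *$\rho(x)\ge\max\{q(x),\kappa U(x)\}$ for all $x\notin h$;*
3. *$\mathbb E|\rho(e)|\le\Lambda\sqrt{U(|e|^2)}$ for every map $e$ from $\mathcal X$ to a Euclidean space.*

*If $\eta=1-\lambda M>0$, then $r_\lambda(\mathcal H)+1\ge\kappa\eta^{3/2}/(6\Lambda)$.*

*Proof.* Let $V$ be the span of an optimal vocabulary, of dimension $n\le r_\lambda(\mathcal H)+1$. Set $\delta=\eta/2$ and reweight with $\alpha=n/(\delta|\mathcal X|)$. Then $U(\omega)\ge1-\delta$. For nonnegative $g\in\omega V$, the inequality $U(g^2)\le U(g)\max g$ gives
$$\sqrt{U(g^2)}\le\sqrt{n/\delta}\;U(g).$$
Let $e$ list an orthonormal basis of $\omega V$ in $L^2(U)$, and put $Z=\sqrt{n/\delta}\,|\rho(e)|/\kappa$. By Cauchy–Schwarz, $\rho(g)\le Z\kappa\,U(g)$ for all such $g$. Condition 3 gives $\mathbb EZ\le n\Lambda/(\kappa\sqrt\delta)$.

Take $g=\omega f$, where $f\in V$ is a $\lambda$-approximator of $h$. Let $B=\sum_{x\notin h}\rho(x)g(x)$. By condition 2 and the bounds on $f$,
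$$B\ge q(\omega),\qquad\kappa U(g)\le B+1,\qquad\rho(g)\ge B-\lambda\|\rho^-\|.$$
Therefore $(1-Z)B\le\lambda\|\rho^-\|+Z$. If $Z\le1$, the left side is at least $q(\omega)-Z$, so
$$q(\omega)\le\lambda\|\rho^-\|+2Z.$$
This also holds if $Z>1$, since $q(\omega)\le1$. Taking expectations gives $1-\delta\le\lambda M+2n\Lambda/(\kappa\sqrt\delta)$. Hence $n\ge\kappa\delta^{3/2}/(2\Lambda)\ge\kappa\eta^{3/2}/(6\Lambda)$. ∎

Split $Lb$ binary features into $L$ blocks of size $b$, and let $P\subseteq\{0,\dots,L\}$. A choice of one literal from each block defines the set of points at which the number of true literals lies in $P$. Let $\mathcal G_{P,b}$ consist of these sets and their complements.

**Lemma B.2.** *Let $\varphi$ be a signed measure on $\{0,\dots,L\}$ that vanishes on all polynomials of degree at most $D$. Let $0<\kappa\le1$. Suppose that $\varphi(i)\ge\kappa$ for all $i\notin P$, that $\varphi(j)\ge1$ for some $j\notin P$, and that $\|\varphi^-\|\le M$. If $\eta=1-\lambda M>0$, then*
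$$r_\lambda(\mathcal G_{P,b})+1\ge\frac{\kappa\eta^{3/2}}{12M}\,b^{(D+1)/2}.$$

*Proof.* Independently choose a uniform feature $i_a$ from each block $a$ and a uniform $w\in\{0,1\}^L$. Put $y_a=x_{i_a}+w_a \bmod 2$, and let $U_i$ be uniform on $\{x:\sum_ay_a=i\}$. Take
$$h=\Big\{x:\sum_ay_a\in P\Big\},\qquad q=U_j,\qquad\rho=\sum_i\varphi(i)U_i.$$
Condition 1 holds because $w$ is uniform and $\|\rho^-\|=\|\varphi^-\|$. Condition 2 holds because $U_i\ge U$ on the support of $U_i$.

For $S\subseteq\{1,\dots,L\}$, let $I(S)=\{i_a:a\in S\}$. Let $K_S(i)$ be the mean of the parity character $\chi_S$ over the strings with $i$ ones. It is bounded by $1$ and is a polynomial in $i$ of degree at most $|S|$ (Minsky and Papert, 1969). The Fourier expansion of a function $f$ gives
$$\rho(f)=\sum_S\hat f(I(S))\,\chi_S(w)\,\varphi(K_S).$$
The terms with $|S|\le D$ vanish. The others have $|\varphi(K_S)|\le2M$, since $\varphi$ has total mass zero. The set $I(S)$ is uniform on $b^{|S|}$ possibilities, and these are disjoint for different $S$. By orthogonality in $w$ and Parseval's identity,
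$$\mathbb E\,\rho(f)^2\le4M^2b^{-(D+1)}U(f^2).$$
Summing over the coordinates of $e$ and applying Jensen's inequality gives condition 3 with $\Lambda=2Mb^{-(D+1)/2}$. ∎

Restricting the domain, the rules or the number of classes can only decrease $N_k$. Suppose that a family $\mathcal H_d$, restricted to a subcube, contains $\mathcal G\oplus\mathcal G$. For fixed $4\varepsilon<\lambda<1$, Theorem 4.1(b) with two classes gives
$$N_k(\mathcal H_d,\varepsilon)^3=\Omega\big(r_\lambda(\mathcal G)/d\big).\tag{4}$$

**Proof of Theorems 4.5 and 5.2.**

*Error $1/4$.* Use the $d$ features as attributes. The entries of $A$ equal to $0$ or $1$ determine the smallest subcube $c_j$ that contains class $j$. Predict $1$ on $c_1\setminus c_2$ and $2$ on $c_2\setminus c_1$. Elsewhere predict $j$ with probability $\pi_j$.

Suppose that class 1 satisfies the separating conjunction. Then class 2 has no mass in $c_1$ and is never misclassified. Class 1 is misclassified with probability at most $\pi_2$. The error is at most $\pi_1\pi_2\le1/4$, and the other case is symmetric.

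*Upper bounds.* Let $i(x)$ count the violated literals of a conjunction of $m$ literals. It is a $0$-approximator of the conjunction. With $T_D$ the Chebyshev polynomial, consider
$$\frac{T_D\big(1+2(1-i(x))/m\big)^2}{T_D(1+2/m)^2}.$$
Since $T_D(1+2/m)\ge\frac12e^{D/\sqrt m}$, this is an $\varepsilon/k$-approximator of the complement for some $D=O(\sqrt m\log(k/\varepsilon))$. Sums of these functions are $\varepsilon$-approximators of the intersections of $k$ rules. All of them lie in the span of the at most $(d+1)^{2D}$ monomials of degree at most $2D$. Now apply Theorem 4.1(a).

*Lower bounds.* Let $L=m$, $P=\{1,\dots,m\}$ and $D=\lfloor\sqrt{(1-\lambda)m}/2\rfloor$. We argue as Nisan and Szegedy (1994) do. Let $p$ have degree at most $D$ with $|p|\le1$ on $P$, and let $B=\max_{[0,m]}|p|$. Markov's inequality for polynomials gives $|p'|\le2D^2B/m$ on $[0,m]$. Every point of this interval is within distance $1$ of $P$, so $B\le1+(1-\lambda)B/2$. Hence $|p(0)|\le M:=2/(1+\lambda)$.

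By duality, there is a signed measure $\sigma$ on $P$, with $\ell_1$ norm at most $M$, such that $\sigma(p)=p(0)$ for all $p$ of degree at most $D$. Write $\delta_i$ for the point mass at $i$. Lemma B.2 with $\varphi=\delta_0-\sigma$ and $\kappa=1$ gives
$$r_\lambda(\mathcal G_{P,b})+1=\Omega_\lambda\big(b^{\sqrt{(1-\lambda)m}/4}\big).$$
For Theorem 4.5, take $m=\lfloor d/4\rfloor$ and $b=2$. For Theorem 5.2, take $b=\lfloor d/(2m)\rfloor\ge\lfloor\sqrt d\rfloor$. In both cases (4) applies. ∎

**Proof of Theorem 5.1.** If each rule depends on at most $m$ features, the at most $(d+1)^m$ monomials of degree at most $m$ span the indicators of all rules. Sums of these indicators are $0$-approximators of all intersections, so Theorem 4.1(a) applies.

Conversely, suppose that the number of relevant inputs is unbounded. Fix $\lambda\in(4\varepsilon,1)$ and $D\ge1$. Let $L\ge2D$ be an integer to be chosen in terms of $D$ and $\lambda$.

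By Simon (1983), a function that depends on $m$ inputs has a point at which $\Omega(\log m)$ single flips change its value. Choose $F\in\mathcal F$ with sufficiently many such flips, and negate inputs so that the point is $0$. Apply Ramsey's theorem to the subsets of these inputs, for each size up to $L$. We obtain $L$ of them such that, with all other inputs set to $0$, the value of $F$ depends only on the number of ones. This restriction is not constant.

Let $P\subseteq\{0,\dots,L\}$ be the set of counts on which it takes a most frequent value, so that $|P|>L/2$. Choose adjacent integers $j\notin P$ and $j'\in P$. Also choose $n_0,\dots,n_D\in P$ at mutual distance at least $\lfloor L/(2D)\rfloor\ge L/(4D)$. Their Lagrange basis polynomials satisfy $|\ell_a'|\le D(4D)^D/L$ on $[0,L]$.

Each measure $\varphi_i=\delta_i-\sum_a\ell_a(i)\delta_{n_a}$ vanishes on polynomials of degree at most $D$. Put
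$$\varphi=\varphi_j-\varphi_{j'}+\kappa\sum_{i\notin P}\varphi_i.$$
Then $\varphi\ge\kappa$ outside $P$, $\varphi(j)\ge1$, and
$$\|\varphi^-\|\le1+\frac{(D+1)D(4D)^D}{L}+O_{L,D}(\kappa).$$
Choose $L$ large and then $\kappa$ small, so that this is less than $1/\lambda$. None of these choices depends on $d$.

If $F$ has $m$ inputs, a restriction of $\mathcal H_d(\mathcal F)$ to a subcube contains $\mathcal G_{P,b}\oplus\mathcal G_{P,b}$ with $b=\lfloor(d-m)/(2L)\rfloor$. By Lemma B.2 and (4), $N_k=\Omega(d^{(D-1)/6})$ as $d\to\infty$. Since $D$ is arbitrary, no polynomial bound holds. ∎

**Proof of Theorem 5.3.** The indicators of the $2^d$ points give the upper bound. By (4), it suffices to prove $r_\lambda(\mathcal H_d)\ge2^{\Omega(d)}$ when $4$ divides $d$.

Choose a uniform center $y\in\{0,1\}^d$, and let $S$ be the Hamming sphere of radius $d/4$ around it. Then $|S|\ge2^{d/2}$. Put $R=\lceil\sqrt{|S|}\rceil$, choose a uniform $w\in\{1,\dots,R\}^d$, and let $S_t=\{x\in S:\langle w,x\rangle=t\}$. Finally choose $t$ with probability $|S_t|/|S|$. Define the halfspace
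$$h=\big\{x:\langle w,x\rangle-t<(dR+1)(\operatorname{dist}(x,y)-d/4)\big\}.$$
It contains $S_{t-1}$ and all points at distance greater than $d/4$ from $y$, and it is disjoint from $S_t$. Let $q$ be uniform on $S_t$, and let
$$\rho=\frac{\mathbf 1_{S_t}-\mathbf 1_{S_{t-1}}}{|S_t|}+U\cdot\mathbf 1_{\mathcal X\setminus h}.$$
We have $\mathbb Eq=U$ and $\mathbb E\|\rho^-\|=\mathbb E\big[|S_{t-1}|/|S_t|\big]\le1$. Thus conditions 1 and 2 of Lemma B.1 hold with $M=\kappa=1$.

For condition 3, normalize $U(|e|^2)=1$. By Hoeffding's inequality, each point lies outside $h$ with probability at most $\exp(-d/8)$. The second term of $\rho$ therefore contributes at most $\exp(-d/8)$ to $\mathbb E|\rho(e)|$.

Let $\Delta_t=\sum_{S_t}e-\sum_{S_{t-1}}e$. For fixed $y$ and $w$, the first term contributes at most
$$\frac1{|S|}\sum_{t=0}^{dR}|\Delta_t|\le\frac1{|S|}\Big((dR+1)\sum_{t\in\mathbb Z}|\Delta_t|^2\Big)^{1/2}.$$
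Writing $Y=\langle w,x-x'\rangle$ and expanding the squares,
$$\mathbb E_w\sum_t|\Delta_t|^2=\sum_{x,x'\in S}\langle e(x),e(x')\rangle\big(2\Pr[Y=0]-\Pr[Y=1]-\Pr[Y=-1]\big).$$
Distinct points of $S$ differ in at least two coordinates. For such points, the law of $Y$ is a convolution in which two factors are uniform on $R$ consecutive integers. Its values at consecutive integers therefore differ by at most $1/R^2$. By Cauchy–Schwarz, the last display is at most
$$2\Big(1+\frac{|S|}{R^2}\Big)\sum_{x\in S}|e(x)|^2\le4\sum_{x\in S}|e(x)|^2,$$
whose mean over $y$ is $4|S|$. By Jensen's inequality, condition 3 holds with
$$\Lambda=2\sqrt{(dR+1)/|S|}+\exp(-d/8)=O\big(\sqrt d\,2^{-d/8}\big).$$
Lemma B.1 completes the proof. ∎

## C Extension to Unlabeled Data

Suppose that the method also knows the mixture $\mu=\pi_1p_1+\pi_2p_2$. The one-sided rank is then replaced by the sign-rank. The following statement combines the argument of Chow (1961) with the label swap of Daniely and Feldman (2019), and we include it for comparison.

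**Proposition C.1.** *With $\mu$ known, a vocabulary permits error below $1/2$ on all binary $\mathcal H$-tasks if and only if, for each $h\in\mathcal H$, its span contains a function that is positive on $h$ and negative elsewhere. In that case it permits error zero.*

*Proof.* If some $h$ has no such function, the convex hulls of $\boldsymbol\psi(h)$ and $\boldsymbol\psi(\mathcal X\setminus h)$ intersect. So there are distributions $p$ on $h$ and $p'$ outside $h$ with equal attribute means. The balanced tasks $(p,p')$ and $(p',p)$ have the same description and mixture, and their errors add up to $1$.

Conversely, suppose that $p_1(h)=1$ and $p_2(h)=0$, and let $f$ be the function for $h$. Then $\pi_1p_1$ is the restriction of $\mu$ to $h$. Any task with the same description and mixture has $0\le\pi_1p'_1\le\mu$. Hence every term of $\sum_xf(x)(p_1(x)-p'_1(x))$ is nonnegative. The sum is zero, so $p'_1=p_1$. The task is thus determined, and the method can output a separating rule. ∎
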